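# A DISCRETE DESCENT METHOD WITH CLASSICAL LIMITS FOR PARABOLIC CONTROL PROBLEMS WITH A SEPARATED NONCONVEX CONTROL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a semilinear parabolic control problem with a compact control set and finitely many integral state constraints. It is discretized by linear finite elements, the Crank–Nicolson midpoint scheme and blockwise constant controls. On progressively refined meshes, the penalized discrete functionals are decreased by needle variations, computed from the Hamiltonian plus a cubic proximal term. If the multipliers are bounded and the penalty parameters grow moderately, relaxed accumulation points are admissible and satisfy a proximal minimum principle. No relation between time step and mesh size is required. The main result concerns data that are affine in one scalar function of the control, apart from a cost term $\ell(x,t,u)$ that is merely bounded and continuous in $u$. If, in addition, the discretization errors are summable, every relaxed accumulation point is then equivalent to an admissible *classical* extremal control, even when no classical optimal control exists. For a scalar control entering affinely and $\ell$ without affine pieces, the computed controls are relatively compact in $L^2$. If moreover the state equation is linear, the control acts everywhere, and the problem is convex in the state with a strictly convex state cost, the whole sequence converges strongly. An example shows that the structural hypothesis cannot simply be omitted.

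**Key Words.** Optimal control, parabolic systems, discretization, nonconvex control cost, needle variations, relaxed controls, strong convergence.

## 1. Introduction

We are concerned with the numerical solution of a distributed control problem for a semilinear parabolic equation, with pointwise control constraints and integral state constraints. Typical instances are heating or diffusion processes whose running cost has several wells, or favors sparse or on-off inputs. Minimizing sequences of such problems may oscillate, and their limits are then relaxed controls (Young measures). Chryssoverghi [4] treated these problems by a penalized gradient projection method with progressively refined discretizations. His main result ([4], Theorem 5.1) assumes a convex control set, data differentiable in the control, a time step of order at most $h^2$, and bounded multipliers. It states that relaxed accumulation points are weakly extremal relaxed, and that strong accumulation points in $L^2$ are weakly extremal classical. Nothing guarantees, however, that a strong accumulation point exists. The aim of this paper is to obtain classical limits and strong compactness as conclusions, for a class of problems containing all four test problems of [4].

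We keep the finite elements, the midpoint scheme (with exact time integration of the data), the quadratic penalty and the progressive refinement. We use blockwise constant controls, and we change the descent step. On each block, the Hamiltonian plus a proximal term of order higher than two is minimized. The minimizer is adopted on a set of time intervals selected by an Armijo rule. For general data, we prove that a relaxed accumulation point either satisfies a proximal minimum principle and the constraints, or satisfies the strong minimum principle with zero cost multiplier. For smooth problems with a convex control set, the proximal principle implies the weak principle of [4] and the Legendre–Clebsch condition. The restriction on the time step is not needed.

We then suppose that the data are affine in one scalar function $b(u)$, except for an additive control cost $\ell(x,t,u)$. If the multipliers are bounded and the meshes and penalties satisfy the summability and growth condition (M) below, every relaxed accumulation point is equivalent to a classical extremal. The values $b(w^n)$ along the computed controls are relatively compact in $L^2$, provided that the control cost, as a function of $b$, has no affine pieces. No smoothness, convexity, well structure or genericity of $\ell$ is assumed. The reason is that, at almost every point, the values of $b$ along the iterates accumulate on an interval, and the higher order of the proximal term forces the control cost to be convex there. Finally, we prove convergence of the whole sequence for linear problems convex in the state (condition (C)), and obtain nearly optimal classical extremals when the optimal relaxed controls are normal. These results concern the modified iteration. We do not know whether the gradient projection iterates of [4] share these properties.

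The closest earlier work on compactness is that of Wachsmuth [15] and Natemeyer and Wachsmuth [11], on proximal gradient methods with sparsity promoting costs. In [11], weak limit points satisfy in general only a convexified inclusion; stationarity and strong convergence require further assumptions on the cost. We borrow from these papers the observation that summable steps tend to zero almost everywhere. Quadratic proximal terms in the Hamiltonian go back to [14] (see also [2], [3]), needle variation algorithms to [10], and their analysis by relaxed controls to [18]. A selection of the needle set by largest gain is used in [16], and cubic regularization is familiar from [12]. A discrete method with relaxed iterates and strongly extremal relaxed limits is given in [5]. That dissipation can prevent finer and finer oscillations was shown for a viscoelastic model in [9]. For a Palais–Smale type condition in optimal control, see [7].

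## 2. The continuous optimal control problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron, $I=(0,T)$, $Q=\Omega\times I$ and $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_Q$, $\|\cdot\|_1$ for the norms of $L^2(Q)$, $V$. Let
$$a(y,v)=\sum_{i,j=1}^d\int_\Omega a_{ij}(x)\,\partial_iy\,\partial_jv\,dx,$$
with bounded, symmetric, uniformly elliptic coefficients, and let $A$ be the associated self-adjoint operator in $L^2(\Omega)$. Let $y^0\in V$, and let $U\subset\mathbb R^{d'}$ be nonempty and compact. The set $W$ of *classical controls* consists of the measurable maps $w:Q\to U$. The state equation and the functionals are
$$y_t+Ay=f(x,t,y,w),\quad y(0)=y^0,\qquad G_m(w)=\int_Qg_m(x,t,y,w)\,dxdt,\quad m=0,\dots,q.$$
The problem is to minimize $G_0$ over the *admissible* controls, that is, those with $G_m=0$ for $1\le m\le p$ and $G_m\le0$ for $p<m\le q$.

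Throughout, $f,g_m,f_y,g_{my}$ are measurable in $(x,t)$, continuous in $(y,u)$, and satisfy
$$|f|+|g_{my}|\le c(1+|y|),\qquad |f_y|\le L,\qquad |g_m|\le c(1+y^2).\tag{2.1}$$
These hypotheses are contained in those made for the discrete results of [4]. The letter $c$ denotes constants independent of the controls and of the discretization level. We often omit the arguments $x,t$.

Let $X=L^1(Q;C(U))$. The set $R$ of *relaxed controls* consists of the weakly measurable maps from $Q$ to the probability measures on $U$, with the weak star topology of $X^*$. It is compact and metrizable, and $W$, embedded by Dirac measures, is dense in it (see [13], [17]). We write $\phi(r)=\int_U\phi(x,t,u)\,r(x,t)(du)$. This defines $y_r$, $G_m(r)$ and admissibility for $r\in R$. Since $R$ is bounded in $X^*$,
$$\phi^n\to\phi\text{ in }X,\quad r^n\to r\text{ in }R\quad\Longrightarrow\quad\int_Q\phi^n(r^n)\to\int_Q\phi(r).\tag{2.2}$$

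Let $F(x,t,s)$ be measurable in $(x,t)$ and $L$-Lipschitz in $s$, with $F(\cdot,0)\in L^2(Q)$, and let $\xi^0\in V$. By the standard energy estimates, the equation $\xi_t+A\xi=F(\xi)$, $\xi(0)=\xi^0$, has a unique solution, and
$$\max_t\|\xi(t)\|_1+\|\xi_t\|_Q+\|A\xi\|_Q\le c\,(\|\xi^0\|_1+\|F(\cdot,0)\|_Q).\tag{2.3}$$
The *adjoint states* $z_m=z_{m,r}$ are defined by
$$-\partial_tz_m+Az_m=f_y(y_r,r)z_m+g_{my}(y_r,r),\qquad z_m(T)=0,\tag{2.4}$$
and the *Hamiltonians*, which belong to $X$, by
$$H_m[r](u)=z_mf(y_r,u)+g_m(y_r,u),\qquad H[r,\lambda]=\sum_{m=0}^q\lambda_mH_m[r].$$

**Lemma 2.1.** *If $r^n\to r$ in $R$, then $y_{r^n}\to y_r$ in $L^2(Q)$ and $G_m(r^n)\to G_m(r)$. If also $\tilde y^n\to y_r$ in $L^2(Q)$, the solution of (2.4) with $(\tilde y^n,r^n)$ in place of $(y_r,r)$ converges to $z_{m,r}$ in $L^2(Q)$.*

*Proof.* By (2.3), a subsequence of the states converges to some $y$, weakly in $H^1(Q)$ and strongly in $L^2(Q)$. For $v\in L^2(Q)$, dominated convergence gives $vf(y_{r^n},\cdot)\to vf(y,\cdot)$ in $X$. By (2.2) we can pass to the limit in the weak equation, and uniqueness gives $y=y_r$. The functionals and the adjoint equation are treated in the same way. □

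Hence, if an admissible relaxed control exists, an optimal one exists. We denote its cost by $G^*$.

Fix a continuous *proximal term* $\pi:U\times U\to[0,\infty)$ with $\pi(u,u)=0$. The model is $\pi(u,v)=\varepsilon|u-v|^3$. We call $u\in U$ *stable* for $h\in C(U)$ if
$$h(u)\le h(v)+\pi(u,v)\qquad\forall v\in U.$$
An admissible control $r$ is *$\pi$-extremal* if there are multipliers with $\lambda_0=1$ and
$$\lambda_m\ge0,\qquad\lambda_mG_m(r)=0,\qquad m=p+1,\dots,q,$$
such that, a.e. in $Q$, every point of $\operatorname{supp}r(x,t)$ is stable for $H[r,\lambda](x,t,\cdot)$.

A control $r$, admissible or not, is *degenerate* if there is $\lambda\ne0$, with $\lambda_0=0$, $\lambda_m\ge0$ for $m>p$ and $\lambda_mG_m(r)\ge0$ for $m\ge1$, such that
$$H[r,\lambda](r)=\min_UH[r,\lambda]\quad\text{a.e. in }Q.$$
An admissible control is thus degenerate exactly when it satisfies the strong minimum principle abnormally. If $q=0$, there are no degenerate controls.

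**Lemma 2.2.** *Let $r$ be $\pi$-extremal and $H=H[r,\lambda]$.*

*(a) $H(r)\le\min_UH+\max\pi$ a.e. For $\pi=0$ this is the strong minimum principle.*

*(b) Let $U$ be convex, $\pi(u,v)=o(|u-v|^2)$ as $v\to u$, and $H$ differentiable in $u$. Then, a.e. in $Q$,*
$$H_u(u)(v-u)\ge0\qquad\forall u\in\operatorname{supp}r(x,t),\ \forall v\in U.$$
*If equality holds and $H$ is twice differentiable at $u$, then $(v-u)^TH_{uu}(u)(v-u)\ge0$.*

*Proof.* Part (a) is immediate. For (b), expand $H(u+\theta(v-u))-H(u)\ge-o(\theta^2)$ as $\theta\to0^+$. □

Taking $v=\phi(x,t,u)$ in (b) and integrating, we see that under the smoothness assumptions of [4] such a control is weakly extremal in the sense of that paper.

The main results use the following two hypotheses.

**(S)** There are a continuous $b:U\to\mathbb R$ and a bounded $\ell(x,t,u)$, measurable in $(x,t)$ and continuous in $u$, such that
$$f=f^0(x,t,y)+f^1(x,t,y)b(u),$$
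$$g_0=g_0^0(x,t,y)+g_0^1(x,t,y)b(u)+\ell(x,t,u),$$
$$g_m=g_m^0(x,t,y)+g_m^1(x,t,y)b(u),\qquad m=1,\dots,q,$$
where $f^i,g_m^i$ satisfy the assumptions made on $f,g_m$.

**(P)** $\pi(u,v)=\rho(|b(u)-b(v)|)$, where $\rho$ is continuous, $\rho(0)=0$, $\rho(s)>0$ for $s>0$, and $\rho(s)=o(s^2)$ as $s\to0$.

Under (S), the *reduced control cost*
$$\hat\ell(x,t,s)=\min\{\ell(x,t,u):u\in U,\ b(u)=s\},\qquad s\in b(U),$$
is lower semicontinuous in $s$. Two further conditions will be used only where stated.

**(N)** For a.a. $(x,t)$, the function $\hat\ell(x,t,\cdot)$ is affine on no interval of positive length contained in $b(U)$.

**(C)** The functions $f^1,g_m^1$ are independent of $y$. Moreover, $f^0$ and $g_1^0,\dots,g_p^0$ are affine in $y$, $g_{p+1}^0,\dots,g_q^0$ are convex in $y$, and $g_0^0$ is strictly convex in $y$.

None of these conditions requires convexity in the control.

**Lemma 2.3.** *Under (S) and (C), let $\lambda_0\ge0$ and $\lambda_m\ge0$ for $m>p$. Then, for $r,r'\in R$,*
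$$\sum_{m=0}^q\lambda_m[G_m(r')-G_m(r)]\ge\int_Q\{H[r,\lambda](r')-H[r,\lambda](r)\},$$
*with strict inequality if $\lambda_0>0$ and $y_r\ne y_{r'}$.*

*Proof.* Put $\gamma=\sum\lambda_mg_m^0$ and $z=\sum\lambda_mz_{m,r}$. Convexity, (2.4) and integration by parts give
$$\int_Q[\gamma(y_{r'})-\gamma(y_r)]\ge\int_Q\gamma_y(y_r)(y_{r'}-y_r)=\int_Qzf^1\,[b(r')-b(r)],$$
with strict inequality in the stated case. Now add the terms of the functionals that contain the control. □

In particular, under (S) and (C) no control is degenerate if the following Slater condition holds: for every nonzero $(\lambda_1,\dots,\lambda_q)$ with $\lambda_m\ge0$ for $m>p$, some control satisfies $\sum_{m\ge1}\lambda_mG_m<0$.

## 3. The discrete optimal control problems

For $n\ge1$, take nested, shape-regular simplicial triangulations of $\Omega$ with mesh size $h_n\to0$. Take also nested partitions of $I$ into $N=N(n)$ intervals $I_j=(t_{j-1},t_j)$ of length $\tau=\tau_n\to0$. We suppose that $\tau_1\max(L,8L^2T)\le1$. No relation between $h_n$ and $\tau_n$ is imposed.

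Let $V^n\subset V$ be the space of continuous piecewise linear functions, and $\Pi^n$ the $a$-orthogonal projection onto it. Set
$$\kappa_n=\sup\{\|v-\Pi^nv\|:v\in D(A),\ \|Av\|\le1\},\qquad\sigma_n=\tau_n+\kappa_n.$$
The set in this supremum is compact in $V$, so $\kappa_n\to0$. If $\Omega$ is convex and the $a_{ij}$ are Lipschitz, then $\kappa_n=O(h_n^2)$ (see [6]).

A *block* is the product of a simplex and an interval $I_j$, and $Q_j=\Omega\times I_j$. The set $W^n$ of *discrete controls* consists of the blockwise constant elements of $W$; thus $W^n\subset W^{n+1}$. Let $E^n$ denote averaging over the blocks. It is a contraction on $X$, and the martingale convergence theorem for Bochner integrable functions ([8], Chapter V) gives, for $\phi\in X$,
$$E^n\phi\to\phi\text{ in }X,\qquad (E^n\phi)(x,t,\cdot)\to\phi(x,t,\cdot)\text{ in }C(U)\text{ for a.a. }(x,t).\tag{3.1}$$
Every $w\in W$ is the $L^2$ limit of the discrete controls formed by nearest points of $U$ to $E^nw$. Hence every $r\in R$ is the limit of a sequence $\tilde w^n\in W^n$.

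For values $\xi_0,\dots,\xi_N$, put $\bar\xi_j=(\xi_{j-1}+\xi_j)/2$, and let $\bar\xi$ equal $\bar\xi_j$ on $Q_j$. The midpoint scheme for the equation in (2.3) is: $\xi_0$ is the $L^2$ projection of $\xi^0$ onto $V^n$, and $\xi_j\in V^n$ satisfies
$$(\xi_j-\xi_{j-1},v)+\tau a(\bar\xi_j,v)=\int_{I_j}(F(\bar\xi_j),v)\,dt\qquad\forall v\in V^n.\tag{3.2}$$
Each step is a fixed point problem for $\bar\xi_j$ with contraction constant $\tau L/2$, so the solution exists and is unique.

For $w\in W$, the *discrete state* $(y_j)$ is given by (3.2) with $F(s)=f(s,w)$ and initial value $y^0$. The *discrete adjoints* are given by $z_{m,N}=0$ and
$$(z_{m,j-1}-z_{m,j},v)+\tau a(\bar z_{m,j},v)=\int_{I_j}(f_y(\bar y_j,w)\bar z_{m,j}+g_{my}(\bar y_j,w),v)\,dt\qquad\forall v\in V^n,$$
which is (3.2) with time reversed. We set
$$G_m^n(w)=\int_Qg_m(\bar y,w),\qquad H_m^n[w](u)=\bar z_mf(\bar y,u)+g_m(\bar y,u).$$

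**Lemma 3.1.** *Let $w,w'\in W$ have discrete states $y,y'$. Put $\xi=y'-y$ and $h(s,u)=\bar z_mf(s,u)+g_m(s,u)$, where $z_m$ corresponds to $w$. Then*
$$G_m^n(w')-G_m^n(w)=\int_Q\{H_m^n[w](w')-H_m^n[w](w)\}+\int_0^1\!\!\int_Q[h_y(\bar y+\theta\bar\xi,w')-h_y(\bar y,w)]\,\bar\xi\,dxdt\,d\theta.$$

*Proof.* Test the difference of the state schemes with $\bar z_{m,j}$, and the adjoint scheme with $\bar\xi_j$. We have
$$(\xi_j-\xi_{j-1},\bar z_{m,j})+(z_{m,j}-z_{m,j-1},\bar\xi_j)=(\xi_j,z_{m,j})-(\xi_{j-1},z_{m,j-1}),$$
and $\xi_0=z_{m,N}=0$. Summation therefore gives
$$\int_Q\bar z_m[f(\bar y',w')-f(\bar y,w)]=\int_Qh_y(\bar y,w)\bar\xi.$$
Hence the increment of $G_m^n$ equals $\int_Q[h(\bar y',w')-h(\bar y,w)-h_y(\bar y,w)\bar\xi]$. Add and subtract $h(\bar y,w')$. □

Let $(M_n)$ be a positive nondecreasing sequence with $M_n\to\infty$. Define $\Gamma^n(w)\in\mathbb R^q$ by $\Gamma_m^n=G_m^n$ for $m\le p$ and $\Gamma_m^n=\max(0,G_m^n)$ for $m>p$. The discrete problem is to minimize on $W^n$ the *penalized functional*
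$$P^n(w)=G_0^n(w)+\tfrac12M_n|\Gamma^n(w)|^2.$$
The corresponding multipliers and Hamiltonian are
$$\lambda^n(w)=(1,M_n\Gamma^n(w)),\qquad H^n[w]=\sum_{m=0}^q\lambda_m^n(w)H_m^n[w].$$
By linearity, one adjoint solve suffices to compute $H^n[w]$.

For $w\in W^n$, a *trial control* is any $v\in W^n$ whose value on each block minimizes
$$u\mapsto(E^nH^n[w])(u)+\pi(w,u)\quad\text{on }U.\tag{3.3}$$
The *gains* are
$$e_j^n(w)=\int_{Q_j}\{H^n[w](w)-H^n[w](v)-\pi(w,v)\}\ge0,\qquad e^n(w)=\sum_{j=1}^Ne_j^n(w).$$

## 4. Behavior in the limit

The proof of the second estimate below uses the time integration device of Baker [1].

**Lemma 4.1.** (Stability) *Let $\xi$ be as in (2.3) and $(\xi_j)$ as in (3.2). Then*

*(i) $\max_j\|\xi_j\|\le c\,\big(\|\xi_0\|+\int_0^T\|F(\cdot,t,0)\|\,dt\big)$,*

*(ii) $\|\bar\xi-\xi\|_Q\le c\,\sigma_nB$, where $B=\|\xi^0\|_1+\|F(\cdot,0)\|_Q$.*

*Proof.* (i) Take $v=\bar\xi_j$ and put $s_j=(\|\xi_j\|+\|\xi_{j-1}\|)/2\ge\|\bar\xi_j\|$. Then
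$$(\|\xi_j\|-\|\xi_{j-1}\|)s_j\le\Big(\int_{I_j}\|F(\cdot,t,0)\|\,dt+\tau Ls_j\Big)s_j.$$
Divide by $s_j$, if it is nonzero, and apply the discrete Gronwall inequality.

(ii) Put
$$\mu_j=\tau^{-1}\int_{I_j}\xi\,dt,\qquad\nu_j=\tfrac12(\xi(t_{j-1})+\xi(t_j)),\qquad\theta_j=\bar\xi_j-\Pi^n\mu_j,$$
$$\Theta_j=\tau\sum_{i\le j}\theta_i,\qquad D_j=\int_0^{t_j}[F(\bar\xi)-F(\xi)]\,dt.$$
Summing the scheme and integrating the equation up to $t_j$, we get
$$(\xi_j-\xi(t_j),v)+a(\Theta_j,v)=(D_j,v),\qquad v\in V^n,\quad j=0,\dots,N.$$
Average the identities for $j-1$ and $j$, and take $v=\tau\theta_j=\Theta_j-\Theta_{j-1}$:
$$\tau\|\theta_j\|^2+\tfrac12[a(\Theta_j,\Theta_j)-a(\Theta_{j-1},\Theta_{j-1})]=\tau(\nu_j-\Pi^n\mu_j+\bar D_j,\theta_j).$$
Since $\Theta_0=0$, it follows that
$$\sum_{j\le k}\|\theta_j\|^2\le\sum_{j\le k}\|\nu_j-\Pi^n\mu_j+\bar D_j\|^2.$$
On $I_j$ we have $\|\nu_j-\mu_j\|+\|\xi(t)-\mu_j\|\le2\int_{I_j}\|\xi_t\|\,dt$ and $\|\mu_j-\Pi^n\mu_j\|\le\kappa_n\|A\mu_j\|$. By (2.3), therefore,
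$$\sum_j\int_{I_j}\big(\|\nu_j-\Pi^n\mu_j\|^2+\|\xi-\Pi^n\mu_j\|^2\big)\,dt\le c\sigma_n^2B^2.$$
Let $Y_k=\int_0^{t_k}\|\bar\xi-\xi\|^2dt$. Since $\|\bar D_j\|^2\le L^2TY_j$, we obtain
$$Y_k\le c\sigma_n^2B^2+4L^2T\tau\sum_{j\le k}Y_j.$$
As $4L^2T\tau\le1/2$, the discrete Gronwall inequality gives (ii). □

In what follows, $n$ may run through a subsequence of the levels.

**Lemma 4.2.** (Consistency) *Uniformly in $w\in W$,*
$$\max_j(\|y_j\|+\|z_{m,j}\|)\le c,\qquad\|\bar y-y_w\|_Q+|G_m^n(w)-G_m(w)|\le c\sigma_n.$$
*If $w^n\to r$ in $R$, the corresponding $\bar y^n,\bar z_m^n$ converge to $y_r,z_{m,r}$ in $L^2(Q)$. Moreover, $G_m^n(w^n)\to G_m(r)$ and $H_m^n[w^n]\to H_m[r]$ in $X$.*

*Proof.* The estimates follow from Lemma 4.1 and (2.1). With Lemma 2.1, they give the convergence of the states and functionals. By Lemma 4.1(ii), $\bar z_m^n$ is within $c\sigma_n$ of the solution of (2.4) with coefficients taken at $(\bar y^n,w^n)$. That solution tends to $z_{m,r}$ by Lemma 2.1. The Hamiltonians converge by dominated convergence. □

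**Lemma 4.3.** (Needle variations) *There is a sequence $\omega_n\to0$ such that, whenever $w,w'\in W$ agree outside one set $Q_j$,*
$$P^n(w')-P^n(w)\le\int_Q\{H^n[w](w')-H^n[w](w)\}+c\tau_n\big(|\lambda^n(w)|\,\omega_n+M_n\tau_n\big).$$

*Proof.* We use the notation of Lemma 3.1. The difference $\xi$ solves (3.2) with $\xi_0=0$ and $F(s)=f(\bar y+s,w')-f(\bar y,w)$. Here $F(\cdot,0)$ vanishes outside $Q_j$, and $\|F(\cdot,t,0)\|\le c$. Lemma 4.1(i) thus gives $\|\bar\xi\|_Q\le c_1\tau$, for a constant $c_1$. The bounds of Lemma 4.2 also give $\|h_y(\bar y,w')-h_y(\bar y,w)\|_Q\le c\sqrt\tau$.

Consequently, the last term in Lemma 3.1 is at most $c\tau\omega_n$ in modulus, where
$$\omega_n=\sqrt{\tau_n}+\sup\Big\|\max_{u\in U}|h_y(\bar y+\phi,u)-h_y(\bar y,u)|\Big\|_Q,$$
the supremum being over $m$, $w\in W$ and $\|\phi\|_Q\le c_1\tau_n$.

To see that $\omega_n\to0$, take any sequence of such triples $(m,w^n,\phi^n)$. Along a subsequence, $m$ is fixed and $w^n$ converges in $R$. Then $\bar y^n$, $\bar y^n+\phi^n$ and $\bar z_m^n$ converge in $L^2(Q)$, the first two to the same limit. By (2.1) and dominated convergence, the norm above tends to zero.

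The first integral in Lemma 3.1 extends over $Q_j$ only, so we also have $|G_m^n(w')-G_m^n(w)|\le c\tau$. Finally, $s^2/2$ and $\max(0,s)^2/2$ have 1-Lipschitz derivatives, so that
$$P^n(w')-P^n(w)\le\sum_{m=0}^q\lambda_m^n(w)[G_m^n(w')-G_m^n(w)]+cM_n\tau^2.$$
Inserting Lemma 3.1 completes the proof. □

**Theorem 4.1.** *Let $w^n\in W^n$ converge to $r$ in $R$. Put $\lambda^n=\lambda^n(w^n)$ and suppose that $e^n(w^n)/|\lambda^n|\to0$. If $(\lambda^n)$ is bounded, $r$ is admissible and $\pi$-extremal. Otherwise $r$ is degenerate.*

*Proof.* For $h\in C(U)$, let
$$(\Psi h)(u)=h(u)-\min_{v\in U}[h(v)+\pi(u,v)].$$
This function is continuous and nonnegative, and it vanishes exactly at the stable points of $h$. The map $\Psi$ is 2-Lipschitz on $C(U)$. Since discrete controls are blockwise constant,
$$e^n(w^n)=\int_Q\Psi(E^nH^n[w^n])(w^n).$$

Suppose first that $(\lambda^n)$ is bounded, and pass to a subsequence with $\lambda^n\to\lambda$. Then $|\Gamma^n(w^n)|\le|\lambda^n|/M_n\to0$, so $r$ is admissible. For $m>p$ we have $\lambda_m\ge0$, and if $G_m(r)<0$ then $\lambda_m^n=0$ for large $n$. By Lemma 4.2 and (3.1), $E^nH^n[w^n]\to H[r,\lambda]$ in $X$. Hence (2.2) gives $\int_Q\Psi(H[r,\lambda])(r)=0$. Thus, a.e. in $Q$, $\Psi(H[r,\lambda])$ vanishes on $\operatorname{supp}r(x,t)$.

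Otherwise, pass to a subsequence with $|\lambda^n|\to\infty$ and $\lambda^n/|\lambda^n|\to\lambda$. Then $|\lambda|=1$ and $\lambda_0=0$. The inequalities $\lambda_m^n\ge0$ for $m>p$ and $\lambda_m^nG_m^n(w^n)\ge0$ for $m\ge1$ pass to the limit after normalization. The functions $h^n=E^nH^n[w^n]/|\lambda^n|$ tend to $H[r,\lambda]$ in $X$, and
$$0\le\int_Q\big[h^n(w^n)-\min_Uh^n\big]\le\frac{e^n(w^n)+|Q|\max\pi}{|\lambda^n|}\to0.$$
By (2.2), $r$ is degenerate. □

The next two lemmas describe the iteration at a single point of $Q$. In them, $b$ and $\ell$ are continuous real functions on $U$, $\hat\ell$ is the reduced cost, and (P) holds. We say that $\zeta\in\mathbb R$ *supports* $s\in b(U)$ if
$$\zeta s+\hat\ell(s)\le\zeta s'+\hat\ell(s')+\rho(|s'-s|)\qquad\forall s'\in b(U).\tag{4.1}$$
A point $u$ is stable for $\zeta b+\ell$ if and only if $\ell(u)=\hat\ell(b(u))$ and $\zeta$ supports $b(u)$.

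**Lemma 4.4.** (Convexity on the cluster interval) *Let $\ell_k\to\ell$ in $C(U)$, and let $\zeta_k$ be arbitrary real numbers. Let $u_k\in U$ and $s_k=b(u_k)$ satisfy $s_{k+1}-s_k\to0$. Suppose that, for each $k$, either $u_{k+1}=u_k$, or $u_{k+1}$ minimizes*
$$v\mapsto\zeta_kb(v)+\ell_k(v)+\pi(u_k,v)\quad\text{on }U.$$
*Put $K=[\liminf s_k,\limsup s_k]$. Then $K\subset b(U)$, every interior point of $K$ is supported by some number, and $\hat\ell$ is convex on $K$.*

*Proof.* Since the increments tend to zero, $K$ is the set of cluster points of $(s_k)$. Hence $K\subset b(U)$. We may assume that $K$ has positive length, so that $u_{k+1}\ne u_k$ for infinitely many $k$.

Let $s$ be interior to $K$. Every sufficiently late term of $(u_k)$ equals the term produced by the last change preceding it. We can therefore find indices $k\to\infty$ with $u_{k+1}\ne u_k$, $s_{k+1}\to s$ and $u_{k+1}\to u$ for some $u\in U$. Along these indices $s_k\to s$, and
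$$\zeta_ks_{k+1}+\ell_k(u_{k+1})\le\zeta_kb(v)+\ell_k(v)+\rho(|b(v)-s_k|)\qquad\forall v\in U.$$
Choosing $v$ so that $b(v)$ is either endpoint of $K$, we see that $\zeta_k$ is bounded along these indices. Let $\zeta$ be a cluster point. Passing to the limit, using $\hat\ell(s)\le\ell(u)$, and minimizing over $\{v:b(v)=s'\}$, we obtain (4.1).

Adding (4.1) for $s'=s+\delta$ and $s'=s-\delta$ eliminates $\zeta$:
$$\hat\ell(s+\delta)-2\hat\ell(s)+\hat\ell(s-\delta)\ge-2\rho(\delta)\qquad\text{whenever }\delta>0,\ s\pm\delta\in K.$$
Take $s'<s''$ in $K$, a positive integer $i$, and $\delta=(s''-s')/i$. On the grid of step $\delta$ from $s'$ to $s''$, the function $\hat\ell(s)+\rho(\delta)s^2/\delta^2$ has nonnegative second differences. It thus lies below its chord at all grid points.

For rational $\theta\in[0,1]$, let $i\to\infty$ through multiples of the denominator of $\theta$. Since $\rho(\delta)/\delta^2\to0$, we get
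$$\hat\ell(\theta s'+(1-\theta)s'')\le\theta\hat\ell(s')+(1-\theta)\hat\ell(s'').$$
Lower semicontinuity extends this to all $\theta\in[0,1]$. □

The last step is a variant of Schwarz's criterion for convexity by symmetric second differences (see [19], Chapter I).

**Remark.** The lemma fails for a quadratic proximal term. If $U=[-1,1]$, $b(u)=u$, $\ell=-u^2/2$ and $\rho(s)=s^2$, every sequence in $(-1,1)$ is produced by suitable $\zeta_k$. Then $K$ can be all of $U$, although $\ell$ is strictly concave.

**Lemma 4.5.** *Let $K$ be as in Lemma 4.4, let $\zeta\in\mathbb R$, and let $Z$ be the set of points $u$ that are stable for $\zeta b+\ell$ and satisfy $b(u)\in K$.*

*(a) If $u\in Z$, then $b(u)$ minimizes $\zeta s+\hat\ell(s)$ on $K$.*

*(b) If $\nu$ is a probability measure with support in $Z$, there is $\bar u\in U$ with $b(\bar u)=\int b\,d\nu$ and $\ell(\bar u)=\int\ell\,d\nu$. Every such $\bar u$ belongs to $Z$.*

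*(c) If $\hat\ell$ is affine on no interval of positive length, then $b$ is constant on $Z$.*

*Proof.* Put $\phi(s)=\zeta s+\hat\ell(s)$. For $s=b(u)$, $s'\in K$ and $\theta\to0^+$, (4.1) and convexity give
$$\phi(s)\le\phi(s+\theta(s'-s))+o(\theta)\le\phi(s)+\theta[\phi(s')-\phi(s)]+o(\theta).$$
This proves (a). The minimizers of $\phi$ on $K$ form an interval $K_0$, on which $\hat\ell$ is affine with slope $-\zeta$. This proves (c).

Let $\bar s=\int b\,d\nu\in K_0$. On the support of $\nu$ we have $\ell=\hat\ell\circ b$ and $b\in K_0$. Hence $\int\ell\,d\nu=\hat\ell(\bar s)$, and $\bar u$ exists by the definition of $\hat\ell$.

It remains to show that $\zeta$ supports $\bar s$. This is clear if $b$ is constant on the support of $\nu$. Otherwise $\bar s$ is interior to $K_0$, and by Lemma 4.4 it is supported by some $\zeta'$. For $s'$ near $\bar s$, inequality (4.1) for $\zeta'$ reads
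$$0\le(\zeta'-\zeta)(s'-\bar s)+\rho(|s'-\bar s|).$$
This forces $\zeta'=\zeta$. □

## 5. Discrete penalized descent method

Let $\beta_n>0$, and suppose throughout this section that
$$\beta_n\to0,\qquad M_n\tau_n\to0.\tag{5.1}$$

**Algorithm**

*Step 1.* Choose a level $n=n_0$ and $w_0\in W^{n_0}$. Set $k=0$.

*Step 2.* Compute a trial control $v_k$ for $w_k$ by (3.3), and the gains $e_j=e_j^n(w_k)$. If $\sum_je_j\le\beta_n$, go to Step 5.

*Step 3.* (*Armijo search*) For $i=N,\lceil N/2\rceil,\lceil N/4\rceil,\dots,1$, let $J$ be a set of $i$ indices with the largest gains. Let $w'$ equal $v_k$ on $\bigcup_{j\in J}Q_j$ and $w_k$ elsewhere. Accept the first $w'$ for which
$$P^n(w')+\int_Q\pi(w_k,w')\le P^n(w_k)-\tfrac12\sum_{j\in J}e_j.\tag{5.2}$$
If none is accepted, go to Step 5.

*Step 4.* Set $w_{k+1}=w'$, $k=k+1$, and go to Step 2.

*Step 5.* (*Refinement*) Set $w^n=w_k$, $\lambda^n=\lambda^n(w_k)$, $w_{k+1}=w_k$. Increase $k$ and $n$ by one, and go to Step 2.

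The minimizations (3.3) are assumed to be exact. They are independent of one another, and one-dimensional for a scalar control.

**Lemma 5.1.** *Each level is left after finitely many iterations, and*
$$e^n(w^n)\le\beta_n+c\,(|\lambda^n(w^n)|\,\omega_n+M_n\tau_n).\tag{5.3}$$

*Proof.* An accepted step lowers $P^n$ by at least $\beta_n/(2N)$, and $P^n$ is bounded below. This proves the first assertion.

If Step 5 is reached from Step 2, (5.3) is clear. Otherwise (5.2) fails for a single index $j$ with $e_j\ge e^n(w^n)\tau_n/T$. By Lemma 4.3,
$$-\tfrac12e_j<P^n(w')+\int_Q\pi(w^n,w')-P^n(w^n)\le-e_j+c\tau_n(|\lambda^n|\omega_n+M_n\tau_n),$$
which gives (5.3). □

For the convergence to classical controls, we require in addition

**(M)** $\displaystyle\sum_n\sigma_n<\infty,\qquad\sup_nM_n\sigma_n<\infty,\qquad\sup_nM_{n+1}/M_n<\infty.$

This restricts the choice of parameters, not the problem. Any sequence of meshes has a subsequence with $\sigma_n\le4^{-n}$, and then $M_n=2^n$ satisfies (5.1) and (M). For convex $\Omega$ and Lipschitz $a_{ij}$, one may halve both $h_n$ and $\tau_n$ at each level and take $M_n=2^{n/2}$.

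**Lemma 5.2.** *Suppose (M). For every $\Lambda$ there is a summable sequence $\gamma_n\ge0$ such that*
$$P^{n+1}(w)\le P^n(w)+\gamma_n\qquad\text{whenever }w\in W^n,\ |\lambda^n(w)|\le\Lambda.$$

*Proof.* Put $\delta_n=\sigma_n+\sigma_{n+1}$. By Lemma 4.2 and $|\Gamma^n(w)|\le\Lambda/M_n$,
$$P^{n+1}(w)-P^n(w)\le c\delta_n+\frac{(M_{n+1}-M_n)\Lambda^2}{2M_n^2}+c\Lambda\frac{M_{n+1}}{M_n}\delta_n+cM_{n+1}\delta_n^2.$$
By (M), the right-hand side is at most $\gamma_n=c(1+\Lambda^2)(\delta_n+M_n^{-1}-M_{n+1}^{-1})$, which is summable. □

**Theorem 5.1.** *Let $(w^n)$, $(\lambda^n)$ be generated by the Algorithm, under (5.1).*

*(i) Let a subsequence of $(w^n)$ converge to $r$ in the compact set $R$. If the multipliers are bounded along it, $r$ is admissible and $\pi$-extremal. Otherwise $r$ is degenerate. In particular, $(\lambda^n)$ is bounded if no accumulation point is degenerate.*

*(ii) Suppose (S), (P), (M), and that $(\lambda^n)$ is bounded. Then $(G_0(w^n))$ converges. For every subsequence converging to some $r\in R$, there is an admissible $\pi$-extremal **classical** control $w$ with*
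$$b(w)=b(r),\qquad\ell(w)=\ell(r)\qquad\text{a.e. in }Q.$$
*It has the same state and functional values as $r$, and $G_0(w)=\lim G_0(w^n)$. Along the subsequence, $b(w^n)\to b(w)$ weakly in $L^2(Q)$.*

*(iii) If (N) holds in addition to the hypotheses of (ii), the last convergence is strong. Thus $(b(w^n))$ is relatively compact in $L^2(Q)$.*

*(iv) If (C) holds in addition to the hypotheses of (ii), the whole sequence $(y_{w^n})$ converges in $L^2(Q)$, and*
$$G^*\le\lim G_0(w^n)\le G^*+|Q|\max\pi.$$
*If moreover $f^1\ne0$ a.e., the whole sequence $(b(w^n))$ converges in $L^2(Q)$: weakly in general, and strongly under (N).*

For a scalar control with $b(u)=u$, part (ii) says that *every weak accumulation point of $(w^n)$ is an admissible classical $\pi$-extremal whose cost is the limit of the costs*. Under (N), part (iii) says that strong accumulation points exist and that there are no others.

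*Proof.* (i) Since $|\lambda^n|\ge1$, (5.1) and (5.3) give $e^n(w^n)/|\lambda^n|\to0$. Apply Theorem 4.1.

(ii) We first bound the total proximal cost. Let $\gamma_n$ be given by Lemma 5.2 for a bound $\Lambda$ of the multipliers. Sum (5.2) over all accepted steps, and use Lemma 5.2 at the refinements. Since $P^n\ge-c$, we obtain
$$\sum_{k=0}^\infty\int_Q\pi(w_k,w_{k+1})\le P^{n_0}(w_0)+c+\sum_n\gamma_n<\infty.\tag{5.4}$$
Also, $P^n(w^n)+\sum_{i\ge n}\gamma_i$ is nonincreasing and bounded below, and
$$|P^n(w^n)-G_0(w^n)|\le c\sigma_n+\Lambda^2/(2M_n).$$
Hence $(G_0(w^n))$ converges.

We next follow the iterates pointwise. By (5.4), $\pi(w_k,w_{k+1})\to0$ a.e. Since $\rho$ is continuous and positive away from zero, it follows that
$$b(w_{k+1})-b(w_k)\to0\quad\text{a.e. in }Q.$$
Fix a point $(x,t)$ at which this holds, at which (3.1) holds for $\ell$, and which is interior to a block at every level. Almost every point has these properties.

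Let $n(k)$ be the level of iteration $k$; by Lemma 5.1, $n(k)\to\infty$. By (S) and $\lambda_0^n=1$, the function (3.3) minimized at $(x,t)$ in iteration $k$ is, up to an additive constant,
$$u\mapsto\zeta_kb(u)+(E^{n(k)}\ell)(x,t,u)+\pi(w_k(x,t),u),$$
for some $\zeta_k\in\mathbb R$. The value $w_{k+1}(x,t)$ is either $w_k(x,t)$ or a minimizer of this function. Lemma 4.4 therefore applies, with the interval
$$K(x,t)=\big[\liminf_kb(w_k(x,t)),\ \limsup_kb(w_k(x,t))\big].$$
This interval has measurable endpoints, and it does not depend on any choice of subsequence.

Now let a subsequence of $(w^n)$ converge to $r$. The function $\phi(x,t,u)=\operatorname{dist}(b(u),K(x,t))$ belongs to $X$, and $\phi(w^n)\to0$ boundedly a.e. Hence $\int_Q\phi(r)=0$. In other words, a.e. in $Q$, $b$ maps $\operatorname{supp}r(x,t)$ into $K(x,t)$.

By (i), $r$ is admissible and $\pi$-extremal with some multiplier $\lambda$. By (S),
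$$H[r,\lambda](x,t,u)=h^0(x,t)+\zeta(x,t)b(u)+\ell(x,t,u)$$
for certain functions $h^0,\zeta$. Thus, a.e., $r(x,t)$ is supported in the set $Z=Z(x,t)$ of Lemma 4.5. By part (b) of that lemma, the measurable function $(b(r),\ell(r))$ takes its values a.e. in $\{(b(u),\ell(x,t,u)):u\in U\}$.

Filippov's selection theorem (see [17]) now yields $w\in W$ with $b(w)=b(r)$ and $\ell(w)=\ell(r)$ a.e. By Lemma 4.5(b) again, $w(x,t)\in Z(x,t)$ a.e.

By (S), the functions $f,g_m,f_y,g_{my}$ take the same values at $w$ and at $r$, for every $y$. So $w$ and $r$ have the same state, functionals, adjoints and Hamiltonian. Therefore $w$ is admissible and $\pi$-extremal. The assertion on the cost follows from Lemma 2.1, and the weak convergence from the definition of convergence in $R$.

(iii) By Lemma 4.5(c), $b(u)=b(w(x,t))$ on $\operatorname{supp}r(x,t)$, a.e. Hence
$$\|b(w^n)-b(w)\|_Q^2\to\int_Q\int_U|b(u)-b(w(x,t))|^2\,r(x,t)(du)\,dxdt=0.$$
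Every subsequence of $(w^n)$ has a further subsequence converging in $R$, so relative compactness follows.

(iv) Let $w,w'$ be the classical controls associated with two accumulation points, and let $\lambda$ be the multiplier of $w$. Both $b(w)$ and $b(w')$ lie a.e. in the same interval $K(x,t)$. Since $\ell(w)=\hat\ell(b(w))$ and $\ell(w')\ge\hat\ell(b(w'))$, Lemma 4.5(a) gives
$$H[w,\lambda](w)\le H[w,\lambda](w')\quad\text{a.e.}$$
If $y_w\ne y_{w'}$, admissibility, Lemma 2.3 and the conditions on $\lambda$ imply
$$G_0(w')\ge\sum_{m=0}^q\lambda_mG_m(w')>\sum_{m=0}^q\lambda_mG_m(w)=G_0(w).$$
This is impossible, since both costs equal $\lim G_0(w^n)$. Thus all accumulation points have the same state.

If $f^1\ne0$ a.e., the state equation then gives $b(w)=b(w')$. The convergence of the whole sequences follows from the compactness of $R$ and from (ii), (iii). Finally, Lemma 2.3, applied to $w$ and an optimal relaxed control, and Lemma 2.2(a) give $G_0(w)\le G^*+|Q|\max\pi$. □

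The multipliers are automatically bounded if $q=0$, and also under (S), (C) and the Slater condition of Section 2. The next theorem gives a further sufficient condition, without convexity in the state.

**Theorem 5.2.** *Suppose (S) and (P). Suppose that an admissible relaxed control exists and that no optimal relaxed control is degenerate.*

*(i) Under (5.1) and (M), for every sufficiently small $\eta>0$ there is a level $n_\eta$ with the following property. If $n_0\ge n_\eta$ and $P^{n_0}(w_0)\le G^*+\eta/2$, then $(\lambda^n)$ is bounded and $\lim G_0(w^n)\le G^*+\eta$.*

*(ii) The infimum of $G_0$ over the admissible classical $\pi$-extremal controls equals $G^*$.*

*Proof.* (i) We claim that there is $\Lambda\ge1$ such that $|\lambda^n(w)|\le\Lambda$ whenever $n\ge\Lambda$, $w\in W^n$ satisfies (5.3), and $P^n(w)\le G^*+1/\Lambda$.

If not, there are controls $\hat w^n$ satisfying (5.3), along a subsequence of levels, with
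$$\limsup P^n(\hat w^n)\le G^*,\qquad|\lambda^n(\hat w^n)|\to\infty,\qquad\hat w^n\to r\text{ in }R.$$
Then $M_n|\Gamma^n(\hat w^n)|^2$ is bounded, so $r$ is admissible, and $G_0(r)\le G^*$. Thus $r$ is optimal. By Theorem 4.1 it is degenerate, a contradiction.

Take $\gamma_n$ from Lemma 5.2 for this $\Lambda$. For $\eta\le1/\Lambda$, choose $n_\eta\ge\Lambda$ with $\sum_{n\ge n_\eta}\gamma_n\le\eta/2$. The functional $P^n$ does not increase within a level. By induction on $n$, the claim and Lemma 5.2 therefore give
$$P^n(w^n)\le P^{n_0}(w_0)+\sum_{i=n_0}^{n-1}\gamma_i\le G^*+\eta,\qquad|\lambda^n|\le\Lambda.$$
The bound on the limit cost follows, since $P^n(w^n)-G_0(w^n)\to0$.

(ii) Let $\tilde w^n\in W^n$ converge to an optimal relaxed control. By Lemma 4.2, $G_0^n(\tilde w^n)\to G^*$ and $\Gamma^n(\tilde w^n)\to0$. Pass to a subsequence of the meshes, renumbered so that $\sigma_n\le4^{-n}$ and $|\Gamma^n(\tilde w^n)|\le2^{-n}$, and take $M_n=2^n$. Then (5.1) and (M) hold, and $P^n(\tilde w^n)\to G^*$. Start the Algorithm from $\tilde w^{n_0}$ with $n_0$ large, and apply (i) and Theorem 5.1(ii). □

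## 6. Examples

The examples are analytical; no computations are reported. Let $\Omega=I=(0,1)$ and $A=-\partial_{xx}$, and suppose (5.1) and (M). Unless stated otherwise, $U=[-1,1]$, $b(u)=u$ and $\rho(s)=\varepsilon s^3$ with $\varepsilon>0$.

a) *Double well, no classical solution.* Let $q=0$ and
$$y_t-y_{xx}=w,\qquad y^0=0,\qquad G_0(w)=\int_Q\big[\tfrac12y^2+(w^2-1)^2\big].$$
The value $G^*=0$ is attained by $\frac12(\delta_{-1}+\delta_1)$. No classical control attains it, since $y=0$ forces $w=0$.

Conditions (S), (P), (N) and (C) hold. From any initial control, the whole sequence $(w^n)$ therefore converges in $L^2$ to a classical weakly extremal control $w$ with $G_0(w)\le8\varepsilon$. By Lemma 2.2(b), $|w|\ge1/\sqrt3$ a.e. In comparison, the control $w=0$ has cost 1, is weakly extremal, and is a fixed point of the gradient projection method.

The proximal term cannot be omitted. If $\pi=0$, a strong accumulation point would satisfy the strong minimum principle, by Theorem 5.1(i). By Lemma 2.3 it would be a classical optimal control, and there is none.

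b) *The test problems of [4].* All four examples in Section 6 of [4], with their own control sets, satisfy (S) and (N) with $b(u)=u$. The last one has a linear state equation, a strictly convex tracking term, and the control cost $-u^2$ for $t>1/2$. It has no classical solution, and is treated in [4] through a Gamkrelidze reformulation.

For this example, Theorem 5.1(iv) shows that the Algorithm, applied directly, converges strongly to a classical weakly extremal control. The limit is bang-bang for $t>1/2$, and its cost is within $8\varepsilon$ of the relaxed optimum.

c) *Discontinuous and sparsity promoting costs.* Let $\psi$ be bounded and lower semicontinuous on $[-1,1]$. Take the compact set
$$U=\{(s,\eta):|s|\le1,\ \psi(s)\le\eta\le\sup\psi\},\qquad b(s,\eta)=s,\qquad\ell(s,\eta)=\eta.$$
Then $\hat\ell=\psi$, so Theorem 5.1 covers the control cost $\int_Q\psi(s(x,t))$. In particular, (N) holds for
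$$\psi(s)=\alpha s^2+|s|^\theta,\qquad\alpha>0,\quad0\le\theta<1,$$
with the convention $|0|^0=0$. These are costs of the type studied in [11] and [15].

d) *A constraint violating (S).* With the state equation of (a), let
$$G_0(w)=\int_Q\big[\tfrac12y^2+w^2\big],\qquad G_1(w)=\int_Q\big[\tfrac12-w^2\big]\le0.$$
The control cost is strictly convex, but the constraint is not affine in $b(u)=u$.

No control is degenerate. Indeed, a degenerate control would be supported on $\{-1,1\}$, giving $G_1=-1/2$ and contradicting $\lambda_1G_1\ge0$. Hence the multipliers are bounded.

Suppose that $w$ is an admissible classical $\pi$-extremal. Up to a term independent of $u$, its Hamiltonian is $z_0u+(1-\lambda_1)u^2$. If $\lambda_1>1$, Lemma 2.2(b) gives $|w|=1$ a.e., contradicting $\lambda_1G_1=0$. If $\lambda_1\le1$, the Hamiltonian is convex, so $w$ minimizes it, and comparison with $u=0$ gives $z_0w\le0$. Then
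$$\int_Qy^2=\int_Qz_0w\le0.$$
Thus $w=0$, which is not admissible.

There is consequently no classical $\pi$-extremal control, and by Theorem 5.1(i) the sequence $(w^n)$ has no strong accumulation point. Parts (ii) and (iii) of Theorem 5.1 therefore do not extend to general data.

## References

[1] G. A. Baker, Error estimates for finite element methods for second order hyperbolic equations, SIAM J. Numer. Anal., 13 (1976) 564-576.

[2] J. F. Bonnans, On an algorithm for optimal control using Pontryagin's maximum principle, SIAM J. Control Optim., 24 (1986) 579-588.

[3] T. Breitenbach and A. Borzì, A sequential quadratic Hamiltonian method for solving parabolic optimal control problems with discontinuous cost functionals, J. Dyn. Control Syst., 25 (2019) 403-435.

[4] I. Chryssoverghi, Discretization methods for semilinear parabolic optimal control problems, Int. J. Numer. Anal. Model., 3 (2006) 437-458.

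[5] I. Chryssoverghi, J. Coletsos and B. Kokkinis, Discrete relaxed method for semilinear parabolic optimal control problems, Control Cybernet., 28 (1999) 157-176.

[6] P. G. Ciarlet, The Finite Element Method for Elliptic Problems, North-Holland, Amsterdam, 1978.

[7] J.-M. Coron, L. Deng and X. Zhang, A Palais-Smale type condition for optimal control problems, arXiv:2610.13070, 2026.

[8] J. Diestel and J. J. Uhl, Vector Measures, Amer. Math. Soc., Providence, 1977.

[9] G. Friesecke and J. B. McLeod, Dynamics as a mechanism preventing the formation of finer and finer microstructure, Arch. Rational Mech. Anal., 133 (1996) 199-247.

[10] D. Q. Mayne and E. Polak, First-order strong variation algorithms for optimal control, J. Optim. Theory Appl., 16 (1975) 277-301.

[11] C. Natemeyer and D. Wachsmuth, A proximal gradient method for control problems with non-smooth and non-convex control cost, Comput. Optim. Appl., 80 (2021) 639-677; arXiv:2007.11426.

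[12] Yu. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, Math. Program., 108 (2006) 177-205.

[13] T. Roubíček, Relaxation in Optimization Theory and Variational Calculus, Walter de Gruyter, Berlin, 1997.

[14] Y. Sakawa and Y. Shindo, On global convergence of an algorithm for optimal control, IEEE Trans. Automat. Control, 25 (1980) 1149-1153.

[15] D. Wachsmuth, Iterative hard-thresholding applied to optimal control problems with $L^0(\Omega)$ control cost, SIAM J. Control Optim., 57 (2019) 854-879.

[16] D. Wachsmuth, A topological derivative-based algorithm to solve optimal control problems with $L^0(\Omega)$ control cost, arXiv:2211.12246.

[17] J. Warga, Optimal Control of Differential and Functional Equations, Academic Press, New York, 1972.

[18] L. J. Williamson and E. Polak, Relaxed controls and the convergence of optimal control algorithms, SIAM J. Control Optim., 14 (1976) 737-756.

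[19] A. Zygmund, Trigonometric Series, Vol. I, 2nd ed., Cambridge Univ. Press, Cambridge, 1959.
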